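# SHARP DEPENDENCE ON THE DIMENSION IN MULTIVARIATE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A Hölder density of smoothness $k$ on $R^p$ is to be estimated at a point from $n$ observations contaminated by errors of known law. Tang (1994) showed that for supersmooth errors the minimax rate in $n$ does not involve $p$. We determine the minimax squared error for every pair $(n,p)$, up to factors that depend on neither. The result covers all normal scale mixtures and many errors with i.i.d. coordinates. For normal errors and the rotation invariant Hölder class, the risk is of order $\min(p,\,p^2/\log n)^k$. For scale mixtures we also find the exact constant as $p\to\infty$, outside a critical range of sample sizes.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent vectors in $R^p$. The law $\mu$ of $\varepsilon$ is known. The density $f$ of $X$ lies in a Hölder class $\mathcal F$ with smoothness $k$ and constant $B$. Our classes are translation invariant, so we estimate $f$ at the origin and study
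$$R_n(\mathcal F)=\inf_{\hat T_n}\sup_{f\in\mathcal F}E_f(\hat T_n-f(0))^2 .$$

The univariate rates are due to Carroll and Hall (1988) and Fan (1991). Tang (1994) treated general $p$ for three classes of errors: supersmooth (Class A), intermediate (Class B) and ordinary smooth (Class C). The main conclusion there is that in Class A of order $\beta$ the rate is $(\log n)^{-2k/\beta}$ in every dimension. The bounds given for Class B do not match. Other multivariate work, on dependent data, anisotropy, other losses and adaptation, includes Masry (1991), Comte and Lacour (2013), Rebelles (2016), Lepski and Willer (2017) and Scricciolo (2026). Butucea and Tsybakov (2008) found exact constants for supersmooth densities on the line. In all these papers $p$ is fixed and is absorbed into the constants. For direct observations, McDonald (2017) studied integrated risks in growing dimension. Young (2026) found the exact pointwise risk in regression as $p\to\infty$, for $k\le2$.

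Since a logarithmic rate decreases so slowly, the effect of dimension in Class A lies in the constant, and we determine that effect here. Section 2 attaches to the error law an explicit bandwidth $h_n$ and to the class a factor $D_p$. This factor is $p^{k/2}$ with one exception. The upper bounds of Section 3 and the lower bounds of Section 4 give two results.

* For all $n\ge1$ and $p\ge1$, with constants free of both (Theorems 1 and 3),
$$R_n(\mathcal F)\asymp D_p^2\,h_n^{2k}. \tag{1}$$
This holds for Tang's function class and for its rotation invariant subclass $\mathcal F_r$. The same formula applies to errors from Classes A, B and C.
* For normal scale mixtures, as $p\to\infty$ in either regime of Definition 3 (Theorems 2 and 4),
$$R_n(\mathcal F_r)\sim\Lambda_k^2B^2(p\,h_n^2)^k. \tag{2}$$
The constant $\Lambda_k$ depends only on $k$. It equals $1$ for $k\le1$ and $1/4$ for $k=2$.

For $N(0,\sigma^2I)$ errors these results read
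$$R_n(\mathcal F_r)\asymp\min\Big(p,\frac{p^2}{\log n}\Big)^k,\qquad R_n(\mathcal F_r)\sim\Lambda_k^2B^2\Big(\frac{\sigma^2p^2}{\log n}\Big)^k\quad\text{if }1\ll p\ll\log n. \tag{3}$$
Thus uniformly consistent estimation is possible if and only if $p=o(\sqrt{\log n})$. The examples at the end exhibit a phase transition for spherical stable errors. They also show that in Class B the rate in $n$ still depends on $p$ when the order is below 2.

There are two limitations. First, our lower bounds assume bounds on mixed derivatives of the error characteristic function, in place of Tang's tail and hypercube conditions. Some change is unavoidable, because Class A alone does not determine the dependence on $p$ (see the remark after the proof of Theorem 1). Second, between the two regimes of Definition 3 we obtain (1) but no exact constant.

Several tools are borrowed. The deconvolution kernel estimator and the use of a perturbation with a spectral gap are as in Fan (1991) and Tang (1994). Conditions on mixed first derivatives appear in Lepski and Willer (2017). Lemma 3 is the usual duality of optimal recovery; see Donoho (1994). Squared band-limited kernels were used for multivariate Jackson inequalities by Yudin (1976). The volume estimate in Theorem 3 is an uncertainty principle of the kind in Donoho and Stark (1989). Related results on band-limited functions in high dimension are in Olevskii and Ulanovskii (2013), Dai, Gorbachev and Tikhonov (2019) and Gorbachev (2026). Lemma 6 adapts the idea behind the restricted range inequalities of Mhaskar and Saff (1985).

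## 2 Definitions and examples

We write $\|x\|$ for the Euclidean norm, $\|g\|_q$ for the $L^q$ norm, and $\phi_g(t)=\int e^{it'x}g(x)dx$. The characteristic function of $\varepsilon$ is $\phi_\varepsilon$. The supremum of the operator norm of the $j$th derivative of $g$ is $|g|_j$. Let $V_p$ be the volume of the ball of radius $\sqrt p$. Then $2\le V_p^{1/p}\le\sqrt{2\pi e}$ and $V_p^{1/p}\to\sqrt{2\pi e}$.

Fix $B>0$ and $k=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha\le1$. **Constants $c,C$ never depend on $n$ or $p$.** They may depend on $k$, $B$, the number $a$ below, and auxiliary parameters that have already been fixed. Fixed powers of $p$ are absorbed into $C^p$ without comment.

**Definition 1** *For continuous $g$, let $\partial_u^mg(x)$ be the $m$th derivative of $s\mapsto g(x+su)$ at $0$, and put*
$$[g]_r=\sup_{\|u\|=1}\ \sup_{x\ne y}\frac{|\partial_u^mg(x)-\partial_u^mg(y)|}{\|x-y\|^\alpha}.$$
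*Define $[g]_c$ in the same way, with $u$ restricted to the coordinate vectors. The classes $\mathcal F_r\subset\mathcal F_c$ consist of the continuous densities with $[f]_r\le B$ and $[f]_c\le B$ respectively. Put $D_p=p$ for the class $\mathcal F_c$ with $m=1$, which we call the exceptional case. Put $D_p=p^{k/2}$ otherwise.*

The class $\mathcal F_c$ is Tang's, and the two classes agree when $m=0$. We write $\mathcal F$ for either class and $[\cdot]$ for its seminorm. We use the following standard facts:
$$[h^kg(\cdot/h)]=[g],\qquad [g]\le2\max(|g|_m,|g|_{m+1}).$$
Averaging over translations increases neither seminorm, and averaging over rotations does not increase $[\cdot]_r$. Both are lower semicontinuous under locally uniform convergence.

Let $\mathrm{gm}(t)=|t_1\cdots t_p|^{1/p}$.

**Definition 2** *Let $\Psi:[0,\infty)\to(0,1]$ be continuous and nonincreasing; it may depend on $p$. The error has profile $\Psi$ with constant $a\ge1$ if*

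*(P1) $|\phi_\varepsilon(t)|\ge a^{-p}\,\Psi(a\max_i|t_i|)$ for all $t$;*

*(P2) on $\{\mathrm{gm}(t)>0\}$ the derivatives $\partial^\nu\phi_\varepsilon$, $\nu\in\{0,1\}^p$, are continuous and satisfy $|t^\nu\partial^\nu\phi_\varepsilon(t)|\le a^p\,\Psi(\mathrm{gm}(t)/a)$;*

*(P3) $P(\sum_i|\varepsilon_i|\le ap)\ge a^{-p}$.*

*The critical bandwidth $h_n$ is the largest $h\in(0,1]$ such that*
$$nV_p\,h^{p+2k}\,\Psi(1/h)^2\le1. \tag{4}$$

If $h_n<1$, then (4) is an equality at $h=h_n$. Condition (P3) only fixes the scale of the error. No moments are required.

A *normal scale mixture* is an error $\varepsilon=SZ$, where $Z\sim N(0,I_p)$ and $S\ge0$ is independent of $Z$. Then $\phi_\varepsilon(t)=\Phi(\|t\|)$, where $\Phi(r)=Ee^{-S^2r^2/2}$. By Schoenberg's theorem, these $\Phi$ are the only functions that give a spherical characteristic function in every dimension. The normal, spherical stable, multivariate $t$ and multivariate Laplace laws are of this form.

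**Lemma 1** *For a normal scale mixture, $0<\lambda<1$, $t\ne0$ and $\nu\in\{0,1\}^p$,*
$$|\partial^\nu\phi_\varepsilon(t)|\le\Big(\frac{2\sqrt p}{(1-\lambda)\|t\|}\Big)^{|\nu|}\Phi(\lambda\|t\|).$$

PROOF. Let $z$ be a complex vector with $|z_i|\le(1-\lambda)\|t\|/(2\sqrt p)$ for all $i$. Then
$$\mathrm{Re}\sum_i(t_i+z_i)^2=\|t+\mathrm{Re}\,z\|^2-\|\mathrm{Im}\,z\|^2\ge\lambda\|t\|^2\ge\lambda^2\|t\|^2 .$$
Hence $E\exp(-S^2\sum(t_i+z_i)^2/2)$ is holomorphic on this polydisc and is bounded there by $\Phi(\lambda\|t\|)$. Apply Cauchy's inequalities. □

EXAMPLE 1. Every normal scale mixture has profile $\Psi(s)=\Phi(\sqrt p\,s)$, with $a=\max(5,2s_0)$, where $s_0$ is a median of $S$. Condition (P1) is immediate, and (P3) follows from $P(\sum|Z_i|\le2p)\ge1/2$. For (P2), Lemma 1 with $\lambda=1/2$ and the arithmetic-geometric mean inequality give
$$|t^\nu\partial^\nu\phi_\varepsilon(t)|\le\prod_i\Big(1+\frac{4\sqrt p\,|t_i|}{\|t\|}\Big)\Phi(\|t\|/2)\le5^p\,\Psi(\mathrm{gm}(t)/2).$$
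We always use this profile for scale mixtures.

EXAMPLE 2. Let the coordinates of $\varepsilon$ be i.i.d., with characteristic function $\phi_1$ continuously differentiable off $0$. Let $\psi:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\log\psi(e^u)$ concave in $u$. Suppose that
$$|\phi_1(t)|\ge\psi(a|t|)/a,\qquad \max(|\phi_1(t)|,|t\phi_1'(t)|)\le a\,\psi(|t|/a),\qquad P(|\varepsilon_1|\le a)\ge1/a .$$
By Jensen's inequality, $\Psi=\psi^p$ is a profile. For symmetric stable coordinates of index $\beta$, take $\psi(s)=e^{-s^\beta}$. For gamma coordinates of shape $\beta$, or Laplace coordinates ($\beta=2$), take $\psi(s)=(1+s)^{-\beta}$.

**Definition 3** *Consider normal scale mixtures with a fixed law of $S$, and let $p=p_n\to\infty$ with $p=o(\log n)$. Put*
$$\Delta_n(\lambda)=\frac1p\Big|\log\frac{\Psi(\lambda/h_n)}{\Psi(1/h_n)}\Big|,\qquad\lambda>0 .$$
*The regime is steep if $\Delta_n(\lambda)\to\infty$ for every $\lambda\neq1$. It is flat if $\Delta_n(\lambda)\to0$ for every $\lambda$.*

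In this setting $h_n\to0$, because for fixed $h$ the left side of (4) is at least $nc^p$.

For a function $g$ on $[0,\infty)$, let $[g]$ denote $[g(\|\cdot\|)]_r$. This is the same in all dimensions $p\ge3$, since the definition involves only three vectors at a time.

**Definition 4** $\Lambda_k=\sup\{g(0):[g]\le1,\ g=0\text{ on }[1,\infty)\}$.

Taylor's formula at $1$ gives $|g|\le1$ for such $g$. Thus $0<\Lambda_k\le1$.

EXAMPLE 3. For $k\le1$, the function $(1-r^k)_+$ shows that $\Lambda_k=1$.

For $k=1+\alpha$, $[g]$ is the Hölder constant of the gradient. Comparing $x$ with $-x$ and with $x/\|x\|$ gives $|g'(r)|\le v(r):=\min(2^{\alpha-1}r^\alpha,(1-r)_+^\alpha)$. The choice $g'=-v$ is allowed if
$$v(r)^2+v(s)^2-2v(r)v(s)y\le(r^2+s^2-2rsy)^\alpha\qquad(r,s\ge0,\ |y|\le1).$$
This holds at $y=\pm1$, and therefore for all $y$ by concavity. Integrating $v$ gives
$$\Lambda_{1+\alpha}=(1+\alpha)^{-1}(1+2^{1/\alpha-1})^{-\alpha}.$$

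## 3 Kernel estimation of the mixing density

Let $K$ be a real integrable kernel such that $\phi_K$ has compact support, and put $K_h=h^{-p}K(\cdot/h)$. The estimator
$$\hat f_n(0)=\frac1{n(2\pi)^p}\sum_{j=1}^n\int e^{it'Y_j}\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\,dt$$
has mean $K_h*f(0)$. The density of $Y$ is at most $\|f\|_\infty$, so Parseval's identity gives
$$\mathrm{Var}\,\hat f_n(0)\le\frac{\|f\|_\infty\|K\|_2^2}{nh^p}\sup_{t\in\operatorname{supp}\phi_K}|\phi_\varepsilon(t/h)|^{-2}. \tag{5}$$

**Theorem 1** *Under (P1), $R_n(\mathcal F)\le CD_p^2h_n^{2k}$ for all $n,p\ge1$, where $C$ depends only on $k,B,a$.*

A product of fixed higher order kernels has $L^1$ norm exponential in $p$. We avoid this by correcting the moments at scale $\sqrt p$.

**Lemma 2** *There is a kernel with $\operatorname{supp}\phi_K\subset[-1,1]^p$ and $\|K\|_1+\|K\|_\infty\le C$ such that, for all $f\in\mathcal F$ and $h>0$,*
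$$\|K_h*f-f\|_\infty\le CD_ph^k .$$
*In particular, $\|f\|_\infty\le CD_p$.*

PROOF. Let $J$ be an even Schwartz probability density on $R$ with $\phi_J$ supported in $[-1,1]$. Denote its moments by $e_j$. For $2\le j\le m$, choose a real Schwartz function $J_j$ whose transform is supported in $[-1,1]$ and equals $(it)^j/j!$ near $0$. Then $\int x^lJ_j=\mathbf 1\{l=j\}$. Put
$$K^{(1)}(x)=J(x)-\sum_{j=2}^m e_j\,p^{-(j+1)/2}J_j(x/\sqrt p),\qquad K(x)=\prod_{i=1}^pK^{(1)}(x_i).$$
The function $K^{(1)}$ has integral 1 and vanishing moments of orders $1,\dots,m$. Also
$$\|K^{(1)}\|_1\le1+C/p,\qquad\int|x|^k|K^{(1)}|\le C(1+p^{k/2-1}).$$
Hence $\|K\|_1\le C$, and Fourier inversion gives $\|K\|_\infty\le\pi^{-p}\|K\|_1$.

Let $T_i$ denote convolution with $K^{(1)}_h$ in coordinate $i$. Taylor's formula in that coordinate gives $\|T_if-f\|_\infty\le C(1+p^{k/2-1})h^k$. We have the identity in $L^1$
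$$K_h*f-f=\sum_{i=1}^pT_1\cdots T_{i-1}(T_if-f).$$
Its left side is continuous, so $\|K_h*f-f\|_\infty\le C(p+p^{k/2})h^k$. This settles $m\ge2$ and the exceptional case.

In the remaining cases $m\le1$, $[f]_r\le B$, and $K$ is an even probability density. Since $|f(x+y)+f(x-y)-2f(x)|\le2B\|y\|^k$ and $k\le2$, the bias is at most $Bh^k(e_2p)^{k/2}$.

The last assertion follows by taking $h=1$. □

PROOF OF THEOREM 1. If $h_n=1$, use the estimator $0$. Otherwise use the kernel of Lemma 2 with $h=5a^2h_n$. The squared bias is at most $CD_p^2h_n^{2k}$. By (P1), the supremum in (5) is at most $a^{2p}\Psi(1/h_n)^{-2}$. Equality in (4) and $V_p\le5^p$ then bound the variance by $CD_ph_n^{2k}$. □

REMARK. Let $m=0$, and let $\varepsilon$ have independent coordinates, one standard normal and the others Laplace. This error is in Tang's Class A of order 2. Use the kernel $J$ with bandwidth $2(\log n)^{-1/2}$ in the normal coordinate and $1/\log n$ in the others. The same calculation bounds $\limsup_n(\log n)^kR_n$ by a constant free of $p$. By (3), this quantity is of order $p^{2k}$ for $N(0,I)$ errors, which lie in the same class.

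**Theorem 2** *In the steep and flat regimes, $R_n(\mathcal F_r)\le(1+o(1))\Lambda_k^2B^2(ph_n^2)^k$.*

The proof rests on two lemmas.

**Lemma 3** *For each $\delta>0$ there are finitely many reals $c_j$ and $r_j\ge1$, independent of $p$, with the following property. For $p\ge3$, $f\in\mathcal F_r$ and every spherically symmetric random vector $\xi$,*
$$\Big|f(0)-\sum_jc_jEf(r_j\xi)\Big|\le(\Lambda_k+\delta)B\,E\|\xi\|^k .$$

PROOF. Enumerate the rationals in $[1,\infty)$ as $r_1,r_2,\dots$. Put
$$\Lambda^{(N)}=\sup\{g(0):[g]\le1,\ g(r_1)=\dots=g(r_N)=0\}.$$
Such a $g$, extended evenly, differs from its Taylor polynomial of degree $m$ at $0$ by at most $|r|^k$. For $N>m$, the zeros of $g$ bound the coefficients of that polynomial. These functions are therefore locally bounded and equicontinuous. The Arzelà–Ascoli theorem shows that $\Lambda^{(N)}\downarrow\Lambda_k$.

Fix $N$ with $\Lambda^{(N)}\le\Lambda_k+\delta$. On the subspace where $g(r_1)=\dots=g(r_N)=0$, the functional $g\mapsto g(0)$ is bounded by $\Lambda^{(N)}[g]$. By the Hahn–Banach theorem it extends to all $g$ with $[g]<\infty$, with the same bound. The difference between $g(0)$ and this extension vanishes on the subspace, so it has the form $\sum_{j\le N}c_jg(r_j)$. Applying the bound to $g(\rho\,\cdot)$ gives
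$$\Big|g(0)-\sum_jc_jg(r_j\rho)\Big|\le(\Lambda_k+\delta)[g]\rho^k,\qquad\rho\ge0 .$$
Let $g(r)$ be the mean of $f$ over the sphere of radius $r$. Put $\rho=\|\xi\|$ and take expectations. □

**Lemma 4** *For each $\delta>0$ there is a spherically symmetric $\xi$ whose characteristic function vanishes for $\|t\|\ge(1+\delta)\sqrt p$ and which satisfies $E\|\xi\|^q\sim p^{q/2}$ as $p\to\infty$, for every fixed $q>0$.*

PROOF. Let $F_0$ be the square root of the standard normal density. Then $\phi_{F_0}\propto e^{-\|t\|^2}$, and $(2\pi)^{-p}\phi_{F_0}^2$ is the density of $Z/2$. Let $b_\delta$ be a smooth function equal to 1 on $[0,1+\delta]$ and to 0 on $[(1+\delta)^2,\infty)$. Define $F$ by $\phi_F(t)=\phi_{F_0}(t)\,b_\delta(4\|t\|^2/p)$.

On functions of $y=\|t\|^2$, the Laplacian is $4y\partial_y^2+2p\partial_y$. Its $l$th power applied to $\phi_F-\phi_{F_0}$ is thus bounded by $C_l(p+y)^l\phi_{F_0}\mathbf 1\{4y\ge(1+\delta)p\}$. By Parseval's identity and the exponential tail bound for $\chi^2_p$,
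$$\int\|x\|^{4l}(F-F_0)^2\le C_l\,E\big[(p+\|Z\|^2)^{2l};\ \|Z\|^2\ge(1+\delta)p\big]\to0$$
for every integer $l\ge0$. Since $E\|Z\|^q\sim p^{q/2}$, the density $F^2/\|F\|_2^2$ has the required moments. Its transform is a multiple of $\phi_F*\phi_F$, which has the required support. □

PROOF OF THEOREM 2. Fix $0<\delta<1$. For a radial density $Q$, use the kernel $K=\sum_jc_jQ_{r_j}$. Then $\|K\|_2\le C\|Q\|_2$. Since $r_j\ge1$, any centred ball that supports $\phi_Q$ also supports $\phi_K$. By Lemma 3, the bias is at most $(\Lambda_k+\delta)Bh^k\int\|x\|^kQ$.

In the steep regime, let $Q$ be the density of the vector $\xi$ of Lemma 4, and take $h=(1+\delta)^2h_n$. The support of $\phi_Q$ has volume at most $C^p$, so $\|Q\|_2^2\le C^p$. By (4) and (5),
$$\mathrm{Var}\,\hat f_n(0)\le C^pe^{-2p\Delta_n(1/(1+\delta))}h_n^{2k}=o(h_n^{2k}).$$

In the flat regime, let $Q$ be the density of $\xi_0+\delta\xi$, where $\xi_0$ is independent of $\xi$ and uniform on the ball of radius $\sqrt p$. Then $\|Q\|_2^2\le1/V_p$ and $\int\|x\|^kQ\le(1+\delta+o(1))^kp^{k/2}$. With $h=(1+\delta)h_n$,
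$$\mathrm{Var}\,\hat f_n(0)\le CD_p(1+\delta)^{-p}e^{2p\Delta_n(1/\delta)}h_n^{2k}=o(h_n^{2k}).$$

In both regimes the bias is at most $(1+o(1))(\Lambda_k+\delta)(1+\delta)^{2k}B(\sqrt p\,h_n)^k$. Let $\delta\to0$. □

## 4 Lower bounds on the minimax risk

We first recall the two point method; see Tsybakov (2009, Chapter 2). Let $f_\pm\in\mathcal F$ and $0<\delta<1$, and suppose that $n\chi^2(f_+*\mu,f_-*\mu)\le\delta^2$. The total variation distance between the two laws of the sample is then at most $\frac12(e^{\delta^2}-1)^{1/2}\le\delta$. Integrating the average of the two losses against the minimum of the two likelihoods gives
$$R_n(\mathcal F)\ge(1-\delta)\,(f_+(0)-f_-(0))^2/4. \tag{6}$$

We need base densities whose properties are uniform in $p$. Put
$$w(x)=\prod_i(1+x_i^2)^{-1},\qquad\eta=p^{-(m+1)/2},$$
$$M_\theta(g)=\int\frac{g(x)^2}{w(\theta x)}\,dx=(2\pi)^{-p}\sum_{\nu\in\{0,1\}^p}\theta^{2|\nu|}\int|\partial^\nu\phi_g|^2 . \tag{7}$$
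We shall use the inequalities
$$w(x-y)\ge w(x)e^{-\sum|y_i|},\qquad 1/w(x)\le(1+\|x\|^2/p)^p. \tag{8}$$

Let $b$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $\ell(x)=\sum_i(1+x_i^2)^{1/2}$ in the exceptional case and $\ell(x)=\|x\|^2$ otherwise. For $A\ge2$, put
$$U_A(x)=D_p\,b(\ell(x)/(Ap)).$$
Then $[U_A]\le C$. When $\ell(x)=\|x\|^2$, this follows by scaling, since the derivatives of $b(\|x\|^2)$ have operator norms bounded independently of $p$. In the exceptional case,
$$\partial_iU_A=A^{-1}b'(\ell/(Ap))\,x_i(1+x_i^2)^{-1/2},$$
and both this function and the norm of its gradient are bounded by $C$. In either case $U_A$ is supported in $\{\sum|x_i|\le2Ap\}$, a set of volume at most $(4eA)^p$.

Call $H$ *$A$-admissible* if
$$[H]\le1,\qquad\int H=0,\qquad|H|\le AU_A+\min(A\eta,A^pw).$$
Let $\mu_h$ be the law of $\varepsilon/h$.

**Lemma 5** *Given $A\ge2$ and $0<\delta<1$, there are $0<h_*\le s\le1$ and $C_*$, depending only on $k,B,A,\delta$, with the following property. Put $q=E\exp(-\sum|\varepsilon_i|/s)$. If $H$ is $A$-admissible, $h\le h_*$, and*
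$$C_*(\eta q)^{-1}\,nh^{p+2k}M_{h/s}(H*\mu_h)\le1, \tag{9}$$
*then $R_n(\mathcal F)\ge(1-\delta)^3B^2h^{2k}H(0)^2$.*

PROOF. Put
$$W=AU_A+2A\eta\,\frac{A^pw}{A\eta+A^pw}.$$
Then $W\ge|H|$, $W\ge\eta w$ and $\int W\le C^p$. Also $W$ is nonincreasing along rays from the origin.

The fraction is the logistic function of $\log w$ plus a constant, and $|\log w|_j\le C\sqrt p$ for $1\le j\le m+1$. By the chain rule, the $j$th derivative of the fraction has norm at most $Cp^{j/2}$. The choice of $\eta$ therefore gives $[W]\le C$.

Choose $s$ so that $s^p\int W\le1$ for all $p$. Then choose $h_*\le s$ so that $2Bh_*^k\le1$ and $2(h_*/s)^k[W]\le\delta/2$. Let $f_0$ be $2Bh_*^kW(\cdot/s)$ plus the multiple of a normal density that makes the total mass 1. Taking the normal variance large enough, we have $[f_0]\le\delta B$. Put
$$f_\pm=f_0\pm(1-\delta)Bh^kH(\cdot/h).$$
Since $|H(x/h)|\le W(x/h)\le W(x/s)$, we have $f_\pm\ge Bh_*^k\eta\,w(\cdot/s)$. Hence $f_\pm\in\mathcal F$. By (8), $f_-*\mu\ge Bh_*^k\eta q\,w(\cdot/s)$. A change of variables gives
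$$\chi^2(f_+*\mu,f_-*\mu)\le4Bh_*^{-k}(\eta q)^{-1}h^{p+2k}M_{h/s}(H*\mu_h).$$
Take $C_*=4Bh_*^{-k}\delta^{-2}$ and apply (6). □

Note that (P3) gives $q\ge C^{-p}$. From now on, $\zeta_1,\dots,\zeta_p$ are i.i.d. with a fixed smooth even density supported in $[-1,1]$, and $\kappa_\tau$ is the density of $\tau(\zeta_1,\dots,\zeta_p)$.

**Theorem 3** *Under (P2) and (P3), $R_n(\mathcal F)\ge cD_p^2h_n^{2k}$ for all $n,p\ge1$, where $c>0$ depends only on $k,B,a$.*

PROOF. We take a bump of height $D_p$ and remove the frequencies at which $\mathrm{gm}(t)$ is small.

*The bump.* Let $G=U_2*\kappa_1$. Then $[G]\le C$. Since $\ell\le2p$ on $[-1,1]^p$, we have $G(0)=D_p$. Since $\ell(x+y)\le2\ell(x)+2p$ for $y\in[-1,1]^p$, we have $0\le G\le U_{10}$.

Put $\Pi(t)=\prod_i(1+|t_i|)$, and let $\nu\in\{0,1,2\}^p$. On the support of $U_2$ we have $\Pi\le5^p$, so $|\partial^\nu\phi_{U_2}|\le C^p$. The transform of $\kappa_1$ is a product of copies of one Schwartz function. Leibniz's rule therefore gives
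$$|\partial^\nu\phi_G(t)|\le C^p\,\Pi(t)^{-m-4}. \tag{10}$$

*The correction.* For $0<\tau<1$, put
$$\chi(t)=P\Big\{\sum_i(\log|t_i|+\zeta_i)\le p\log\tau\Big\}.$$
This function is smooth and even. It equals 1 where $\mathrm{gm}(t)\le\tau/e$ and 0 where $\mathrm{gm}(t)\ge e\tau$. Define a real function $L$ by $\phi_L=\chi\phi_G$. We have $\|t\|\le\Pi(t)$ and $\chi(t)\le(e\tau)^{p/2}\prod|t_i|^{-1/2}$. So for $0\le j\le m+1$,
$$|L|_j\le\int\|t\|^j\chi|\phi_G|\le C^p(e\tau)^{p/2}\Big(\int\frac{du}{|u|^{1/2}(1+|u|)^3}\Big)^p\le(C\sqrt\tau)^p,$$
where $C$ does not depend on $\tau$. Fix $\tau$ so that this is at most $\eta/2$ for all $p\ge1$.

In the variables $\log|t_i|$, the function $\chi$ is the convolution of an indicator with $\kappa_1$. Hence $|t^\nu\partial^\nu\chi|\le C^p$ for $\nu\in\{0,1,2\}^p$. Moreover, for $d=1,2$ and $\nu\in\{0,\dots,d\}^p$,
$$|t^\nu|^{-1}\le\Big(\frac{\Pi(t)}{\prod|t_i|}\Big)^d\le C^p\,\Pi(t)^d\qquad\text{if }\mathrm{gm}(t)\ge\tau/e. \tag{11}$$
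Combining these bounds with (10) gives $|\partial^\nu\phi_L|\le C^p\Pi^{-2}$ for $\nu\in\{0,1,2\}^p$. Consequently
$$\frac{|L(x)|}{w(x)}\le\int\Big|\prod_i(1-\partial_i^2)\phi_L\Big|\le C^p. \tag{12}$$
So for suitable constants $C_0$ and $A$, the function $H=(G-L)/C_0$ is $A$-admissible, and $H(0)\ge D_p/(2C_0)$.

*The distance.* The transform $\phi_H$ vanishes where $\mathrm{gm}(t)\le\tau/e$, and $|\partial^\nu\phi_H|\le C^p\Pi^{-2}$. By (P2), (11) and Leibniz's rule,
$$\big|\partial^\nu\{\phi_H(t)\phi_\varepsilon(t/h)\}\big|\le C^p\,\Pi(t)^{-1}\,\Psi(\tau/(eah)),\qquad\nu\in\{0,1\}^p .$$
By (7), $M_\theta(H*\mu_h)\le C^p\Psi(\tau/(eah))^2$ for $\theta\le1$.

Apply Lemma 5 with $\delta=1/2$ and $h=c_0h_n$, where $c_0\le\min(h_*,\tau/(ea))$. By (4), the left side of (9) is at most $(Cc_0)^p$, with $C$ free of $c_0$. A small enough $c_0$ makes this at most 1 for every $p$. □

**Theorem 4** *In the steep and flat regimes, $R_n(\mathcal F_r)\ge(1-o(1))\Lambda_k^2B^2(ph_n^2)^k$.*

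A volume estimate loses a constant factor in the width of the spectral gap, which the steep regime does not allow. The next lemma gives a gap that matches Lemma 4.

**Lemma 6** *Let $0<\lambda<1$, and let $G_0$ be bounded, radial and supported in $\{\|x\|\le\lambda\sqrt p\}$. There is a real radial function $L_0$ such that $\phi_{L_0}=\phi_{G_0}$ on $\{\|t\|\le\lambda\sqrt p\}$ and*
$$|L_0|\le\|G_0\|_\infty\min(Ce^{-cp},\,C^pw),$$
*where $c$ and $C$ depend only on $\lambda$.*

PROOF. Regard radial functions as functions of $r=\|x\|/\sqrt p$. Fix $t$ with $\|t\|\le\lambda\sqrt p$, and let $\Theta(z)$ be the mean of $\cos(z\sqrt p\,t'u)$ over unit vectors $u$. Then $\Theta$ is even and entire, is real on the real line, and satisfies $|\Theta(z)|\le e^{\lambda p|\mathrm{Im}\,z|}$. We need a function $L_0$, not depending on $t$, such that
$$\int_0^\infty L_0(r)\Theta(r)r^{p-1}dr=\int_0^\lambda G_0(r)\Theta(r)r^{p-1}dr. \tag{13}$$

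Let $c=(1-\lambda^2)^{3/2}/6$ and $\omega=\min(\sqrt c,(1-\lambda)/4)$. On the upper half plane put
$$v(z)=\sqrt{1-z^2},\qquad F(z)=\{(1+v)e^{-v}\}^p,\qquad\Omega(z)=\Big(\frac{\sin\omega z}{\omega z}\Big)^{4p}.$$
We take the principal root and extend these functions continuously to the real line. There $F(-x)=\overline{F(x)}$. Also $F>0$ on $[-1,1]$, and $|F(x)|=|x|^p$ for $|x|\ge1$.

Since $2(\mathrm{Re}\,v)^2=|1-z^2|+\mathrm{Re}(1-z^2)\ge2(\mathrm{Im}\,z)^2$, we have $\mathrm{Re}\,v\ge\mathrm{Im}\,z$. As $\lambda+4\omega\le1$, it follows that $\Gamma=\Theta\Omega F$ is $O(|z|^{-3p})$ in the closed upper half plane. Cauchy's formula at $z$, together with the conjugate of Cauchy's theorem at $\bar z$, gives
$$\Gamma(z)=\frac1\pi\int_{-\infty}^\infty\frac{\mathrm{Im}\,\Gamma(\rho)}{\rho-z}\,d\rho .$$
The function $\mathrm{Im}\,\Gamma$ is odd and vanishes on $[-1,1]$. Letting $z\to r\in[0,\lambda]$, we obtain
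$$\Theta(r)\Omega(r)F(r)=\frac2\pi\int_1^\infty\Theta(\rho)\,\Omega(\rho)\,\mathrm{Im}F(\rho)\,\frac{\rho\,d\rho}{\rho^2-r^2}.$$
By Fubini's theorem, (13) holds if $L_0=0$ on $[0,1)$ and
$$L_0(\rho)=\frac2\pi\,\Omega(\rho)\frac{\mathrm{Im}F(\rho)}{\rho^p}\int_0^\lambda\frac{\rho^2}{\rho^2-r^2}\,\frac{G_0(r)\,r^{p-1}}{\Omega(r)F(r)}\,dr,\qquad\rho\ge1 .$$

It remains to bound this function. For $0<r\le\lambda$,
$$\frac{re^v}{1+v}=\exp(v-\operatorname{artanh}v)\le e^{-v^3/3}\le e^{-2c},$$
so $r^{p-1}/F(r)\le Ce^{-2cp}$. Since $\sin y/y\ge e^{-y^2/4}$ on $[0,1]$, we also have $\Omega(r)\ge e^{-p\omega^2}\ge e^{-cp}$. Therefore
$$|L_0(\rho)|\le C\|G_0\|_\infty\,e^{-cp}\min(1,(\omega\rho)^{-4p}).$$
By (8), $w\ge(2\rho^2)^{-p}$ for $\rho\ge1$, and both bounds follow. □

PROOF OF THEOREM 4. Fix $\lambda,\delta\in(0,1)$. Choose $g$ as in Definition 4 with $g(0)\ge\lambda\Lambda_k$, and put
$$G_0(x)=(\lambda\sqrt p)^k\,g\big(\|x\|/(\lambda\sqrt p)\big).$$
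Then $[G_0]_r\le1$ and $|G_0|\le p^{k/2}$. In each regime we shall construct functions $G,L$ and a constant $\tau>0$ such that

(a) $[G]_r\le1$, $|G|\le U_4$ and $G(0)\sim G_0(0)$;

(b) $|L|_j\le Ce^{-cp}$ for $0\le j\le m+1$, and $|L|\le C^pw$;

(c) $\phi_L=\phi_G$ on $\{\|t\|\le\tau\sqrt p\}$.

Given these, $H=\lambda(G-L)$ is $A$-admissible for a fixed $A$ and all large $p$. Moreover $H(0)\ge(\lambda^{k+2}\Lambda_k-o(1))p^{k/2}$. Since $|H|\le C^pw$, we also have $M_1(H)\le C^p$.

For $\|t\|\ge\tau\sqrt p$ and $\nu\in\{0,1\}^p$, Lemma 1 gives $|\partial^\nu\{\phi_\varepsilon(t/h)\}|\le C^{|\nu|}\Psi(\lambda\tau/h)$. Hence, almost everywhere,
$$\theta^{|\nu|}\big|\partial^\nu\{\phi_H(t)\phi_\varepsilon(t/h)\}\big|\le\Psi(\lambda\tau/h)\sum_{\nu'\le\nu}(C\theta)^{|\nu-\nu'|}\,\theta^{|\nu'|}|\partial^{\nu'}\phi_H(t)| .$$
The matrix on the right is the $p$th tensor power of $\begin{pmatrix}1&0\\C\theta&1\end{pmatrix}$, so its norm is at most $(1+C\theta)^p$. We shall take $h\le h_n$, so that $\theta=h/s\to0$. Then (7) gives
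$$M_\theta(H*\mu_h)\le e^{o(p)}\,\Psi(\lambda\tau/h)^2M_\theta(H). \tag{14}$$

*Steep regime.* Take $L_0$ from Lemma 6, and put $\tau=\lambda$, $G=G_0*\kappa_{1/p}$ and $L=L_0*\kappa_{1/p}$. Properties (a) and (c) are clear, since $g$ is continuous. Property (b) follows from (8) and the bound $|L|_j\le Cp^{2j}\|L_0\|_\infty$.

Let $h=\lambda^3h_n$. By (4) and (14), the left side of (9) is at most $C^pe^{-2p\Delta_n(1/\lambda)}$, which tends to 0.

*Flat regime.* Put $G=G_0$. For $0<\tau<1$, define $L$ by $\phi_L=\chi\phi_G$, where now
$$\chi=\mathbf 1\{\|\cdot\|\le2\tau\sqrt p\}*\kappa_\tau .$$
This function equals 1 on the ball of radius $\tau\sqrt p$, and its support has volume at most $(3\tau)^pV_p$. For $\nu\in\{0,1,2\}^p$ we have $|\partial^\nu\chi|\le(C/\tau)^{|\nu|}$, and $|\partial^\nu\phi_G|\le C^p$ by (8). It follows that
$$|L|_j\le(C\tau)^p\quad(j\le m+1),\qquad M_\theta(L)\le(C\tau)^p\quad(\theta\le\tau),$$
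where $C$ does not depend on $\tau$. Fix $\tau$ with $C\tau\le1/2$. The argument of (12) gives $|L|\le C^pw$, so (a) to (c) hold. By (8), $M_\theta(G)\le p^kV_p(1+\theta^2)^p$. Thus $M_\theta(H)\le e^{o(p)}V_p$.

Next we show that $q=e^{-o(p)}$. If $S\ge y>0$ almost surely, then $\Delta_n(2)\ge3y^2/(2h_n^2)$, which contradicts flatness. So $P(S\le y)>0$ for every $y>0$. Jensen's inequality gives $q\ge P(S\le y)e^{-yp/s}$, and $y$ is arbitrary.

Let $h=\lambda h_n$. By (4) and (14), the left side of (9) is at most $e^{o(p)}\lambda^pe^{2p\Delta_n(\tau)}$, which tends to 0.

In both regimes, Lemma 5 now gives
$$R_n(\mathcal F_r)\ge(1-o(1))(1-\delta)^3\lambda^{8k+4}\Lambda_k^2B^2(ph_n^2)^k .$$
Let $\delta\to0$ and $\lambda\to1$. □

This completes the proofs of (1) and (2). We finish by solving (4) for several errors.

EXAMPLE 4. (Class A, independent coordinates.) For i.i.d. symmetric stable coordinates of index $\beta\in(0,2]$, we have $\Psi(s)=e^{-ps^\beta}$. Taking logarithms in (4) gives $h_n^{-\beta}\asymp1+p^{-1}\log n$. Hence, for all $n$ and $p$,
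$$R_n(\mathcal F)\asymp D_p^2\Big(\frac p{p+\log n}\Big)^{2k/\beta}.$$
The case $\beta=2$ is the first part of (3). For $1<k<2$, the risk over Tang's class exceeds the risk over $\mathcal F_r$ by a factor of order $p^{2-k}$.

EXAMPLE 5. (Class A, spherical.) Let $\phi_\varepsilon(t)=\exp(-\|t\|^\beta/\gamma)$ with $0<\beta\le2$, and let $1\ll p\ll\log n$. Put
$$N_n=\log n-\Big(\frac1\beta-\frac12\Big)p\log p,\qquad y=\frac2{\gamma p}\Big(\frac{\sqrt p}{h_n}\Big)^\beta .$$
Then $\Delta_n(\lambda)=|\lambda^\beta-1|y/2$, and (4) becomes $N_n=py+\beta^{-1}(p+2k)\log y+O(p)$. So the regime is steep if $N_n/p\to+\infty$ and flat if $N_n/p\to-\infty$. By (2),
$$R_n(\mathcal F_r)\sim\Lambda_k^2B^2\times\begin{cases}p^{2k}\,(\gamma N_n/2)^{-2k/\beta},&N_n/p\to+\infty,\\[3pt] \big(p/(2\pi e)\big)^k\,n^{-2k/(p+2k)},&N_n/p\to-\infty.\end{cases}$$
The case $\beta=2$, $\gamma=2/\sigma^2$ is the second part of (3). The lower line is also what (2) gives for $S=0$. Below the transition, therefore, the error costs nothing, even in the constant. For multivariate Cauchy errors the transition is at $n=p^{p/2}e^{O(p)}$.

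EXAMPLE 6. (Class B.) For $\beta>1$ and $\gamma>0$, let
$$-\log\Phi(r)=\frac{\beta(\beta-1)}{2\gamma}\int_0^\infty\log(1+r^2e^{-2v})\,v^{\beta-2}dv .$$
The right side is a Bernstein function of $r^2$ that vanishes at 0, so $\Phi$ defines a normal scale mixture. Since $\log(1+e^{2z})=2z_++O(e^{-2|z|})$, we have
$$-\log\Phi(e^u)=u^\beta/\gamma+O(1+u^{\beta-2})\qquad\text{as }u\to\infty .$$
The error is thus in Class B of order $\beta$.

Fix $p$; in this example the remainder terms may depend on it. Put $u=\log(\sqrt p/h_n)$ and $u_0=(\frac\gamma2\log n)^{1/\beta}$. Then (4) reads $2(u_0^\beta-u^\beta)/\gamma=(p+2k)u+O(1+u^{\beta-2})$. By (1),
$$\log R_n(\mathcal F)=-2ku_0+(1+o(1))\frac{\gamma k(p+2k)}\beta\,u_0^{2-\beta}+O(1).$$
For $\beta\ge2$ the rate is $e^{-2ku_0}$ in every dimension. For $1<\beta<2$ it is slower by an unbounded factor that depends on $p$. The rate therefore ceases to depend on the dimension at $\beta=2$. The threshold $\beta=1$ given by Tang concerns only the leading term of $\log R_n$. The example also shows that the bound displayed in Tang's Theorem 2 must be read with the slightly weaker exponent that its proof yields.

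EXAMPLE 7. (Class C.) For a scale mixture with $\Phi(r)\asymp(1+r)^{-\beta}$, we have $\Delta_n(\lambda)=O(1/p)$. So whenever $1\ll p\ll\log n$,
$$R_n(\mathcal F_r)\sim\Lambda_k^2B^2\Big(\frac p{2\pi e}\Big)^kn^{-2k/(2k+2\beta+p)} .$$
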